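# A Short Proof for User-level Private Reinforcement Learning with Human Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2025) bound the error of learning a linear reward model under user-level differential privacy, when $n$ users each contribute $m$ comparisons. Their proof invokes a general theorem on private stochastic convex optimization, which contains nearly all of the difficulty. We prove the same guarantee from first principles, using a different estimator. It keeps one model per user, couples the models by clipped averaging, and makes a single private release at the end. One round of the iteration is nonexpansive, and this fact yields both the sensitivity bound and the error bound.

## 1 Introduction

Reinforcement learning with human feedback (RLHF) fits a reward model to comparisons made by human labelers. A labeler usually makes many comparisons, so differential privacy (DP) should protect all of them together.

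Zhang et al. (2025) study this problem for linear rewards in dimension $d$. Their main result (Theorems 2 and 3 there) gives a polynomial-time $(\varepsilon,\delta)$ user-level private estimator such that

$$
\mathbb E\|\hat\theta-\theta^*\|\le \widetilde O\left(\frac{L}{\kappa\gamma}\left[\frac1{\sqrt{mn}}+\frac{\sqrt d}{\sqrt m\,n\varepsilon}\right]\right) \tag{1}
$$

once $n\varepsilon$ exceeds a polylogarithmic threshold. Here $L$ bounds the features, $\kappa$ measures their coverage, and $\gamma$ is a lower bound on the slope of the sigmoid.

Their proof of (1) applies Theorem 4.11 of Asi and Liu (2023), whose algorithm privatizes a gradient at every step. Privacy then requires the AboveThreshold test, a coupling of random outlier filters, and advanced composition. Utility requires concentration at data-dependent iterates, which is deduced from the generalization property of DP. It also uses randomized smoothing, convergence and generalization bounds for multi-pass SGD, and a multi-phase reduction for strongly convex objectives.

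We show that none of these tools is needed. Our contributions are as follows.

1. We prove (1) under the same assumptions and in the same parameter range. As in the original, the estimator runs in polynomial time, protects features as well as labels, and is not told $\kappa$. The simplification comes from replacing their algorithm, AUP-RLHF, with one that is easier to analyze.
2. The proof consists of four short lemmas. The only results it quotes are the Laplace and Gaussian mechanisms, Hoeffding's inequality for vectors, and the Gaussian tail bound. Concentration is used only at deterministic points.
3. The same proof covers $K$-wise comparisons, and removes the factor $K^2$ from the corresponding bound of Zhang et al.

## 2 Related Work

**User-level DP learning.** The closest earlier proof is that of Asi and Liu (2023). Lowy et al. (2024) give faster algorithms, and Lowy (2026) allows heavy tails. Their rate-optimal algorithms still test and privatize each gradient, use privacy to control adaptivity, and run in phases.

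Other methods add noise only to the result of an optimization run, but lose in the rate or the assumptions. The method of Ghazi et al. (2023) takes superpolynomial time and loses powers of $1/\varepsilon$. The linear-time method of Lowy et al. (2024) aggregates independent SGD runs, and its privacy term decays as $n^{-1/2}$ instead of $n^{-1}$. Ghazi et al. (2025) stabilize one trajectory with coordinate-wise robust statistics. They need diagonally dominant Hessians, and they point to the lack of a suitable Euclidean aggregator. We avoid that obstacle by keeping $n$ trajectories.

**Techniques that we borrow.** Our update is ClippedGossip (He et al., 2022) on the complete graph, a rule designed for Byzantine robustness. Li et al. (2019) and Duan and Wang (2023) similarly limit the influence of outliers by coupling local models through a norm penalty. Deriving stability from nonexpansiveness follows Hardt et al. (2016), and Wu et al. (2017) and Feldman et al. (2020) use it for output perturbation. Comparison with the population trajectory appears in Amir et al. (2022).

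Our private mean is a variant of the weighted average of Ashtiani and Liaw (2022), which is related to FriendlyCore (Tsfadia et al., 2022) and based on propose-test-release (Dwork and Lei, 2009). Like Ghazi et al. (2025), we use a Lipschitz closeness score. The stopping time is chosen by the method of Lepski (1990).

What we add is the observation that clipped gossip produces per-user estimates that are stable on every dataset and have an accurate average on i.i.d. data. This reduces the whole problem to one private mean.

## 3 Preliminaries

All norms are Euclidean. For a list of vectors $U=(u_i)_i$, we write $\|U\|^2=\sum_i\|u_i\|^2$. A map is *nonexpansive* if it is $1$-Lipschitz.

### 3.1 RLHF

A record is a pair $z=(x,y)$. The vector $x=\phi(s,a^1)-\phi(s,a^0)\in\mathbb R^d$ is the feature difference of two responses to a prompt $s$. The label $y\in\{0,1\}$ follows the Bradley–Terry–Luce model

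$$\Pr[y=1\mid x]=\sigma(x^\top\theta^*),\qquad \sigma(u)=1/(1+e^{-u}).$$

Each of $n$ users holds $m$ records, and $N=mn$. For the utility bound, the $N$ records are i.i.d. The assumptions are those of Zhang et al.

**Assumption 1 (Boundedness).** We have $\theta^*\in\Theta_B=\{\theta:\langle\mathbf 1,\theta\rangle=0,\ \|\theta\|\le B\}$, and $\|\phi(s,a)\|\le L$ for all $(s,a)$.

**Assumption 2 (Coverage).** We have $\mathbb E[xx^\top]\succeq\kappa I$ for some $\kappa>0$.

Put $\gamma=1/(2+e^{-2LB}+e^{2LB})$ and $Q=L^2/(\kappa\gamma)$. Let $\ell(\theta;z)=\ln(1+e^{x^\top\theta})-y\,x^\top\theta$ be the negative log-likelihood. Write $f_i$ for its average over the records of user $i$, and $F$ for its expectation.

We have $\nabla\ell=(\sigma(x^\top\theta)-y)x$ and $\nabla^2\ell=\sigma'(x^\top\theta)xx^\top$. Moreover $\|x\|\le2L$, and $\gamma\le\sigma'(x^\top\theta)\le1/4$ for $\theta\in\Theta_B$. Hence, on $\Theta_B$,

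$$
\|\nabla\ell\|\le2L,\qquad 0\preceq\nabla^2\ell\preceq L^2I,\qquad \nabla^2F\succeq\frac{L^2}{Q}I,\qquad \nabla F(\theta^*)=0. \tag{2}
$$

Since $\kappa\le4L^2$ and $1/\gamma\ge4+4L^2B^2$, we also have

$$
Q\ge1+L^2B^2,\qquad\text{so}\qquad B\le\sqrt Q/L\le Q/L. \tag{3}
$$

The proofs use no other property of the model.

### 3.2 Differential Privacy

Random variables $X,X'$ are *$(\varepsilon,\delta)$-indistinguishable* if $\Pr[X\in O]\le e^\varepsilon\Pr[X'\in O]+\delta$ for every event $O$, and likewise with $X$ and $X'$ exchanged.

**Definition 1 (User-level DP).** An algorithm is $(\varepsilon,\delta)$ user-level DP if its outputs are $(\varepsilon,\delta)$-indistinguishable on any two datasets that differ in the records of one user.

This implies user-level *label* DP, in which only that user's labels may differ.

**Fact 1** (Dwork and Roth, 2014, Proposition 2.1 and Theorems 3.6, 3.16, A.1).

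- Adding $\mathrm{Lap}(c/\varepsilon)$ to two numbers at distance at most $c$ makes them $(\varepsilon,0)$-indistinguishable.
- For $\varepsilon<1$, adding $\mathcal N(0,\,2c^2\ln(2/\delta)\,\varepsilon^{-2}I)$ to two vectors at distance at most $c$ makes them $(\varepsilon,\delta)$-indistinguishable.
- The parameters add over two releases with independent noise, and they are preserved by post-processing.

## 4 Main Method

Let $\Pi$ be the projection onto $\Theta_B$, and let $\operatorname{clip}$ be the projection onto the ball of radius $\tau$ about $0$. The gradient step of user $i$ is $g_i(\theta)=\theta-L^{-2}\nabla f_i(\theta)$. The parameters are

$$
k=\lceil\log_2(N\ln N)\rceil,\qquad T=2^k,\qquad \tau=\frac{24}{L}\sqrt{\frac{\ln N}{m}},\qquad r=2\tau\sqrt k,
$$

$$
\nu=\frac{164\,r}{n}\cdot\frac{\sqrt{2\ln(2/\delta)}}{\varepsilon/20},\qquad
\Delta=\frac{\tau}{2\sqrt n}+\nu\left(\sqrt d+2\sqrt{\ln N}\right).
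$$

---

**Algorithm 1: Gossip-RLHF**

**Input:** the dataset and $L,B,\varepsilon,\delta$. If $n<64\ln(20N/\delta)/\varepsilon$, return $0$.

1. *Train.* Set $\theta_i(0)=0$ for each user $i$. For $t=0,\dots,T-1$, compute for all $i$
$$u_i=g_i(\theta_i(t)),\qquad \theta_i(t+1)=\Pi\Big(u_i+\frac1n\sum_{l=1}^n\operatorname{clip}(u_l-u_i)\Big).$$
2. *Release.* Run Algorithm 2 once, on the vectors $v_i=\big(2^{-j}\theta_i(2^j)\big)_{j=1}^k\in\mathbb R^{kd}$. Let $\tilde\theta_j$ be $2^j$ times the $j$th block of its output.
3. *Select.* Take the least $j\in[k]$ such that $\|\tilde\theta_j-\tilde\theta_{j'}\|\le4\cdot2^{j'}\Delta$ whenever $j<j'\le k$. Return $\hat\theta=\Pi(\tilde\theta_j)$.

---

**Algorithm 2: PrivateMean**

**Input:** vectors $v_1,\dots,v_n$. Write $a_+=\max\{a,0\}$.

1. Set $h_{il}=\min\{1,(2-\|v_i-v_l\|/r)_+\}$ and $w_i=\big(\frac2n\sum_lh_{il}-1\big)_+\in[0,1]$.
2. Set $W=\sum_iw_i$ and $M=\sum_iw_iv_i/W$, with $M=0$ if $W=0$.
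3. If $W+\mathrm{Lap}(16/\varepsilon)\ge3n/4$, return $M+\mathcal N(0,\nu^2I)$. Otherwise return $0$.

---

Clipping plays two roles. On any dataset, one user moves each other model by at most $\tau/n$ in a round. On i.i.d. data, clipping is inactive along the path of gradient descent on $F$, so that path nearly satisfies the recursion in Step 1. Because a round is nonexpansive, both kinds of discrepancy accumulate at most linearly in time. About $Q\ln N$ rounds suffice for convergence, which gives (1).

The $k$ blocks and Step 3 serve only to find this number of rounds without knowing $\kappa$.

**Theorem 1 (Privacy).** For all $0<\varepsilon\le10$ and $0<\delta\le1$, Algorithm 1 is $(\varepsilon,\delta)$ user-level DP.

**Theorem 2 (Utility).** Let $\varepsilon,\delta$ be as in Theorem 1, and let $n\ge64\ln(20N/\delta)/\varepsilon$. Under Assumptions 1 and 2,

$$
\mathbb E\|\hat\theta-\theta^*\|\le24\,Q\Delta\ln N
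=O\left(\frac{L}{\kappa\gamma}\left[\frac{(\ln N)^{3/2}}{\sqrt{mn}}+\frac{(\ln N)^2\sqrt{(d+\ln N)\ln(2/\delta)}}{\sqrt m\,n\varepsilon}\right]\right).
$$

Both theorems are proved in Appendix B. The algorithm takes $O((N+n^2)\,dN\ln N)$ arithmetic operations.

**Remark 1.** These theorems give (1) throughout the range of Zhang et al. Their hypothesis, applied to their last block of $n/2$ users, reads $n\varepsilon>2\ln(dN/2)\ln(dN/(2\delta))$. If $\ln(N/2)\ge64$, it implies $n\varepsilon>128\ln(N/(2\delta))\ge64\ln(20N/\delta)$, so Theorem 2 applies. Otherwise $N$ is bounded by an absolute constant. By (3), every point of $\Theta_B$ then has error at most $2B\le2L/(\kappa\gamma)=O(L/(\kappa\gamma\sqrt N))$.

## 5 Conclusion

User-level private reward estimation reduces to one private mean of coupled per-user models. Comparing a run with the run on a neighboring dataset proves privacy. Comparing it with gradient descent on the population loss proves accuracy. Both comparisons rest on the same nonexpansiveness lemma.

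## 6 Limitations

We prove the guarantee of Zhang et al. for a new estimator, and make no claim about the iterates of AUP-RLHF. Constants and logarithmic factors are not optimized, and we report no experiments. The method stores a model for every user. It also uses the smoothness of the logistic loss, so it does not replace the results of Asi and Liu (2023) for nonsmooth losses.

## A Other Details

### A.1 Extension to $K$-wise

Suppose a record has $K\ge2$ responses with features $\phi_1,\dots,\phi_K$. In the Plackett–Luce model, the top-ranked response $y$ equals $a$ with probability $q_a(\theta^*)$, where $q_a(\theta)\propto e^{\theta^\top\phi_a}$. As in Theorem 4 of Zhang et al., assume that $\mathbb E[(\phi_a-\phi_b)(\phi_a-\phi_b)^\top]\succeq\kappa I$ for all $a\ne b$, and redefine $\gamma=e^{-4LB}/2$.

**Theorem 3.** Under this coverage condition and Assumption 1, run Algorithm 1 with the loss $\ell(\theta;z)=-\ln q_y(\theta)$. Then Theorems 1 and 2 hold with $Q=2L^2/(\kappa\gamma)$. In particular, the error bound does not depend on $K$.

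## B Omitted Proofs

If $n<64\ln(20N/\delta)/\varepsilon$, the output is constant and hence private. We therefore assume the reverse inequality. It gives $n\ge19$ and

$$
\Pr[\mathrm{Lap}(16/\varepsilon)\ge n/4]=\tfrac12e^{-n\varepsilon/64}\le\delta/N. \tag{4}
$$

### B.1 Proof of Theorem 1

For $S\subseteq[n]$, let $R_S$ be one round of Step 1 among the users in $S$, with the factor $1/n$ unchanged. That is, $R_S$ maps $(\theta_i)_{i\in S}\in\Theta_B^S$ to the list with entries

$$
\Pi\Big(u_i+\frac1n\sum_{l\in S}\operatorname{clip}(u_l-u_i)\Big),\qquad u_i=g_i(\theta_i).
$$

**Lemma 1 (One round).** The map $R_S$ is nonexpansive.

*Proof.* The projection $\Pi$ is nonexpansive. So is each $g_i$, since by (2) its Jacobian is symmetric with eigenvalues in $[0,1]$. It remains to treat the clipped averaging.

Given two lists $(u_i)$ and $(u_i')$, put

$$a_i=u_i-u_i',\qquad c_{il}=\operatorname{clip}(u_i-u_l)-\operatorname{clip}(u_i'-u_l')=-c_{li}.$$

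Since $\operatorname{clip}$ is a projection onto a convex set, $\langle a_i-a_l,c_{il}\rangle\ge\|c_{il}\|^2$. Expand the square, using antisymmetry for the cross term and Cauchy–Schwarz for the last term:

$$
\sum_i\Big\|a_i-\frac1n\sum_lc_{il}\Big\|^2
\le\sum_i\|a_i\|^2-\frac1n\sum_{i,l}\langle a_i-a_l,c_{il}\rangle+\frac1n\sum_{i,l}\|c_{il}\|^2
\le\sum_i\|a_i\|^2 .
$$

The left side is the squared distance between the two lists after averaging. ∎

Now fix two datasets that differ in one user, say user $n$. Primes refer to the second dataset.

**Lemma 2 (Stability).** We have $\sum_{i<n}\|v_i-v_i'\|\le r$.

*Proof.* Let $S=[n-1]$. The map $R_S$ is the same for both datasets. In either run, the update of a model $i\in S$ differs from its update under $R_S$ only through the term $\frac1n\operatorname{clip}(u_n-u_i)$, which has norm at most $\tau/n$. So the list of these models evolves by $R_S$, up to an error of at most $\tau/\sqrt n$ per round. By Lemma 1 and induction,

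$$\big\|(\theta_i(t)-\theta_i'(t))_{i<n}\big\|\le 2\tau t/\sqrt n .$$

Each of the $k$ blocks of $(v_i-v_i')_{i<n}$ therefore has norm at most $2\tau/\sqrt n$. The whole list has norm at most $r/\sqrt n$, and Cauchy–Schwarz gives the claim. ∎

**Lemma 3 (Private mean).** If $\sum_{i<n}\|v_i-v_i'\|\le r$, then the outputs of Algorithm 2 on the two lists are $(\varepsilon,\delta)$-indistinguishable.

*Proof.* If $W,W'<n/2$, then by (4) each output is $0$ with probability at least $1-\delta$, and we are done. By symmetry, assume $W\ge n/2$.

*The weights.* Put $e_i=\|v_i-v_i'\|/r$ for $i<n$ and $e_n=1$, so that $\sum_ie_i\le2$. The score $h_{il}$ lies in $[0,1]$ and is $1/r$-Lipschitz in each of $v_i,v_l$. Hence $|h_{il}-h_{il}'|\le e_i+e_l$, and

$$
|W-W'|\le\sum_i|w_i-w_i'|\le\frac2n\sum_{i,l}(e_i+e_l)\le8. \tag{5}
$$

*The means.* Call a point *active* if its weight is positive. An active point is within $2r$ of more than half of its list. Two active points of one list thus have a common neighbor, and are within $4r$ of each other.

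By (5), $\sum_i\min\{w_i,w_i'\}\ge n/2-8>1$. So some index $i<n$ is active in both lists, and its two points are within $r$ of each other. The active points of both lists together therefore form a set of diameter at most $9r$, and $M'$ lies in its convex hull.

Since $\sum_iw_i'(v_i'-M')=0$,

$$
W(M-M')=\sum_i\big[w_i(v_i-M')-w_i'(v_i'-M')\big].
$$

Separating the common weight $\min\{w_i,w_i'\}$ from the excess bounds the norm of the $i$th term by

$$\min\{w_i,w_i'\}\,\|v_i-v_i'\|+9r\,|w_i-w_i'|.$$

The first parts contribute at most $r$ over $i<n$, and at most $9r$ for $i=n$. By (5), the second parts contribute at most $72r$. Thus $\|M-M'\|\le82r/W\le164r/n$.

By Fact 1, the pair $\big(W+\mathrm{Lap}(16/\varepsilon),\ M+\mathcal N(0,\nu^2I)\big)$ is $(\varepsilon/2+\varepsilon/20,\delta)$-indistinguishable from its primed version. The output is a function of this pair. ∎

By Lemmas 2 and 3, the release in Step 2 is $(\varepsilon,\delta)$ user-level DP. Step 3 is post-processing. This proves Theorem 1. ∎

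### B.2 Proof of Theorem 2

We use two standard tail bounds.

**Fact 2.** Let $a>0$.

- (Pinelis, 1994, Theorem 3.5.) The average of $q$ independent mean-zero vectors, each of norm at most $b$, has norm greater than $a$ with probability at most $2e^{-qa^2/(2b^2)}$.
- (Boucheron et al., 2013, Theorem 5.6.) If $\xi\sim\mathcal N(0,I_d)$, then $\Pr[\|\xi\|>\sqrt d+a]\le e^{-a^2/2}$.

Let $g(\theta)=\theta-L^{-2}\nabla F(\theta)$, and define the deterministic sequence $p(0)=0$, $p(t+1)=\Pi(g(p(t)))$. By (2), $g$ fixes $\theta^*$ and is $(1-1/Q)$-Lipschitz on $\Theta_B$. Hence

$$
\|p(t)-\theta^*\|\le Be^{-t/Q}. \tag{6}
$$

**Lemma 4 (Tracking).** With probability at least $1-4/N$, for all $t\le T$,

$$
\big\|(\theta_i(t)-p(t))_{i\le n}\big\|\le\tau t/2. \tag{7}
$$

*Proof.* The vector $g_i(p(t))-g(p(t))$ is an average of $m$ independent mean-zero vectors of norm at most $4/L$. Its mean over $i$ is an average of $N$ such vectors. By Fact 2, each of the inequalities

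$$
\|g_i(p(t))-g(p(t))\|\le\frac\tau2,\qquad
\Big\|\frac1n\sum_ig_i(p(t))-g(p(t))\Big\|\le\frac{\tau}{2\sqrt n}
$$

fails with probability at most $2N^{-4}$. For $t<T$ there are $T(n+1)\le2N^3$ of them, since $T\le2N\ln N\le N^2$. So all of them hold with probability at least $1-4/N$. Assume that they do.

Apply $R_{[n]}$ to the constant list $P(t)=(p(t),\dots,p(t))$. By the first inequality nothing is clipped, so every entry of the result equals $\Pi\big(\frac1n\sum_ig_i(p(t))\big)$. The second inequality then gives $\|R_{[n]}(P(t))-P(t+1)\|\le\tau/2$. The models evolve exactly by $R_{[n]}$, so Lemma 1 and induction give (7). ∎

**Proof of Theorem 2.** The error is always at most $2B$, and $\Delta\ge12/(L\sqrt N)$. If $Q>N$, then (3) gives $2B\le2Q/(L\sqrt N)\le Q\Delta$, and we are done. So assume $Q\le N$.

*The release.* By Lemma 4, (4) and Fact 2, the following hold together with probability at least $1-6/N$:

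- inequality (7) holds for all $t\le T$;
- the Laplace variable is at least $-n/4$;
- each of the $k\le N$ blocks of Gaussian noise has norm at most $\nu(\sqrt d+2\sqrt{\ln N})$.

Work on this event. By (7), $\|v_i-v_l\|\le\tau\sqrt k\le r$ for all $i,l$. So every weight is $1$, the test passes, and $M$ is the ordinary mean of the $v_i$. By (7) and Cauchy–Schwarz, the mean of the $\theta_i(t)$ is within $\tau t/(2\sqrt n)$ of $p(t)$. Therefore

$$
\|\tilde\theta_j-p(2^j)\|\le2^j\Delta\qquad\text{for all }j\in[k]. \tag{8}
$$

*The selection.* Let $J$ be the least index with $2^J\ge Q\ln N$. Then $J\le k$ and $2^J\le2Q\ln N$. For $j\ge J$, (6) and (3) give $\|p(2^j)-\theta^*\|\le B/N\le Q\Delta\le2^j\Delta$. With (8),

$$\|\tilde\theta_j-\theta^*\|\le2\cdot2^j\Delta\qquad\text{for }J\le j\le k.$$

Thus $J$ meets the condition in Step 3, and the selected index $j$ is at most $J$. That condition for $j$ gives $\|\tilde\theta_j-\tilde\theta_J\|\le4\cdot2^J\Delta$. Projection does not increase the distance to $\theta^*$, so

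$$\|\hat\theta-\theta^*\|\le6\cdot2^J\Delta\le12\,Q\Delta\ln N.$$

The complementary event adds at most $2B\cdot6/N\le12Q\Delta$ to the expectation. The total is at most $24Q\Delta\ln N$, and substituting the parameters gives the stated rate. ∎

### B.3 Proof of Theorem 3

It suffices to verify (2) and (3). The gradient $\nabla\ell=\sum_aq_a\phi_a-\phi_y$ has norm at most $2L$, and has mean zero at $\theta^*$. The Hessian is the covariance of $\phi_a$ under $q$, so

$$
0\preceq\nabla^2\ell=\sum_{a<b}q_aq_b(\phi_a-\phi_b)(\phi_a-\phi_b)^\top\preceq L^2I.
$$

On $\Theta_B$ we have $q_a\ge e^{-2LB}/K$. Hence

$$\nabla^2F\succeq\binom K2K^{-2}e^{-4LB}\kappa I\succeq\frac{\kappa\gamma}{2}I=\frac{L^2}{Q}I.$$

Finally, $\kappa\le4L^2$ gives $Q\ge e^{4LB}\ge1+L^2B^2$. ∎
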